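# Case-based learning from positive data by adding up similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the two semantics of Jantke and Lange, positive cases and a fixed similarity measure cannot represent all pattern languages, and their learners for proper patterns wait for words that encode a hypothesis. Both defects disappear if similarities are added up. Accept a word if its similarities to the stored cases sum to at least 1, and store an example exactly if it is not yet accepted. For every countable family of finite elasticity, there is a measure with which this rule identifies every member from every text. The measure is computable if the family is indexed and one can decide whether some member contains finitely many given words and omits another. One computable measure serves all context-sensitive languages, once it is scaled by a given bound on the number of grammar rules.

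This yields a normal form. A countable family remains identifiable from text under all restrictions of the set of words if and only if the rule identifies each restriction with a suitable measure. Neither symmetric measures nor semantics that merely rank the cases would do. Finally, for learners that select cases freely from texts for indexed families of infinite languages, we determine the power of every rank-based semantics. These powers form a chain of type $\omega+1$.

## 1. Motivation

A case-based learner is supposed to learn by remembering examples. Jantke and Lange [13] tested this idea on pattern languages, and for positive data the outcome was sobering. Patterns without variables had to be excluded. The remaining ones were learnt by running an ordinary inference algorithm and waiting for a word whose number encodes its hypothesis. The resulting learners are not consistent in general. Jantke and Lange asked whether encoding tricks can be avoided, which properties make a similarity measure reasonable, and how learning depends on the semantics.

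Behind these questions stands a more basic one. How much of inductive inference from positive data can be done with no inference algorithm in the background?

We show that one fixed rule suffices for every countable family whose learnability does not depend on particular words being available (Theorem 7). All prior knowledge resides in the measure. Every consistent selection of cases describes the same language, so nothing can be encoded by the selection. The central step is the construction of the measure in Theorem 5. No claim of efficiency is made.

## 2. Introduction

### 2.1. Case-based learning

The closest earlier results are those of [13] and its successors. Globig and Lange [9] showed that every indexed family is representable by positive and negative cases, whereas comparatively few are representable by positive cases alone. Sakakibara, Jantke and Lange [18] overcame limitations of fixed measures by letting the learner tune parameters. Both lines are developed in [8]. In this work, a word is classified by its most similar case.

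The ingredients of our rule are classical. Storing only misclassified examples is due to Hart [11] and underlies the algorithm IB2 of [1]. Summed similarity is used in the method of potential functions [2] and in exemplar models of recognition [16]. Clark, Costa Florêncio and Watkins [7] learn certain languages from positive data with a fixed kernel, by computing the hyperplane that the examples span. What is new here is that a plain sum suffices for every countable family of finite elasticity.

### 2.2. Text patterns and grammars

Fix a finite alphabet $A$ with at least two letters. Words are ordered by length, and lexicographically within each length. A *language* is a nonempty subset of $A^+$. All families of languages are countable. A family is *indexed* if it has an enumeration with uniformly decidable membership.

A *pattern* $p$ is a nonempty string of letters and variables [3]. Its language $L(p)$ consists of the words obtained by substituting nonempty words for the variables. A pattern is *proper* if it contains a variable. Let $\mathcal P_k$ be the family of unions of at most $k$ pattern languages.

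Let $\mathcal{CS}_k$ be the family of languages generated by grammars with at most $k$ rules $\alpha\to\beta$, each satisfying $1\le|\alpha|\le|\beta|$. The union of the $\mathcal{CS}_k$ is the family of context-sensitive languages.

### 2.3. Inductive inference

A *text* for $L$ is a sequence $s_0,s_1,\dots$ with range $L$.

**Definition 1** ([10]). A learner *identifies* $\mathcal L$ if, on every text for every $L\in\mathcal L$, its hypotheses converge to a single name of $L$.

We write $\mathcal L\in\mathit{LIM.TXT}$ if the learner is computable and its hypotheses are indices in a uniformly decidable sequence of sets. The empty set is admitted as a hypothesis.

**Definition 2.** An infinite sequence $w_0,w_1,\dots$ is *elastic* for $\mathcal L$ if, for each $n\ge1$, some member of $\mathcal L$ contains $w_0,\dots,w_{n-1}$ but not $w_n$. The family has *finite elasticity* if there is no elastic sequence [15, 21]. It has *finite inner elasticity* if no elastic sequence lies inside a single member of $\mathcal L$.

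The two conditions coincide if $A^+\in\mathcal L$. The family of all finite languages satisfies only the second. The following facts are known.

**Theorem 1.**

1. If some learner, computable or not, identifies $\mathcal L$, then every $L\in\mathcal L$ has a finite subset that lies in no member $L'\subsetneq L$ of $\mathcal L$ (cf. [4]).
2. Every indexed family of finite elasticity belongs to $\mathit{LIM.TXT}$ [15, 21].

A finite nonempty set $D$ *entails* $w$ in $\mathcal L$ if every member of $\mathcal L$ containing $D$ also contains $w$. The first assertion of the next lemma is due to Shinohara (cf. [19]).

**Lemma 1.** $\mathcal{CS}_k$ has finite elasticity. Entailment in $\mathcal{CS}_k$ is decidable, uniformly in $k$.

**Proof.** Suppose grammars $G_n$ witness that $w_0,w_1,\dots$ is elastic. Number the rules of each grammar from 1 to $k$, allowing repetitions. Pass to a subsequence of the grammars along which the length of each rule is constant or tends to infinity. After further thinning, the rules of constant length form the same grammar $G$, up to renaming of nonterminals. For fixed $i$ and large $n$, a derivation of $w_i$ in $G_n$ can use only these rules. So $G$ generates every $w_i$. Then $G_n$ generates $w_n$, a contradiction.

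If a grammar generates all of $D$ but not $w$, it still does so after deleting the rules whose right-hand side is longer than every word of $D$. Up to renaming, only finitely many grammars remain to be tested. □

## 3. Case-based representation

All cases are positive, so a *case base* is just a finite set of words.

### 3.1. Semantics

#### 3.1.1. Similarity concepts

A *similarity measure* is a function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$. Its first argument is the stored case. Computability will be mentioned explicitly. For any set $B$ of words, put
$$\sigma(B,w)=\sum_{u\in B}\sigma(u,w).$$
For $k\ge1$, the measure $\sigma^{(k)}$ arises from $\sigma$ by dividing all similarities between distinct words by $k$.

**Definition 3.** A measure $\sigma$ is *adequate* for $\mathcal L$ if it has the following properties.

- **(I)** *Idempotence.* $\sigma(w,w)=1$ for all $w$.
- **(H)** *Inheritance.* If $\sigma(u,w)>0$, then $\sigma(v,w)\ge\sigma(v,u)$ for all $v\ne u$.
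- **(S)** *Soundness.* $\sigma(L,w)<1$ for all $L\in\mathcal L$ and $w\notin L$.
- **(G)** *Finite generation.* Every $L\in\mathcal L$ has a finite subset $T$ with $\sigma(T,w)\ge1$ for all $w\in L$.

Inheritance is a form of transitivity. If the case $u$ speaks for $w$, then whatever else speaks for $u$ speaks at least as strongly for $w$.

#### 3.1.2. Formal semantics

**Definition 4.** A *semantics* is a computable map $F$ from finite multisets of rationals in $(0,1]$ to $\{0,1\}$, with $F(\emptyset)=0$. The set $L_F(B,\sigma)$ consists of those $w$ for which $F$ accepts the multiset of nonzero values $\sigma(u,w)$, $u\in B$. The measure $\sigma$ *represents* $\mathcal L$ under $F$ if every $L\in\mathcal L$ equals $L_F(B,\sigma)$ for some finite $B\subseteq L$.

For positive cases, the *standard* semantics of [13] accepts every nonempty multiset. The *competing* semantics accepts if the maximum occurs exactly once. Our main object is the *additive* semantics
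$$L_+(B,\sigma)=\{w\mid \sigma(B,w)\ge1\}.$$
This formula also makes sense for infinite $B$. By (S) and (G), a measure adequate for $\mathcal L$ represents $\mathcal L$ under the additive semantics.

The *shape* of a multiset is $(m_0;m_1,\dots,m_r)$. Here $m_0$ is the multiplicity of 1, and $m_1,\dots,m_r$ are the multiplicities of the other occurring values, taken in decreasing order of the values. A semantics is *rank-based* if it depends only on the shape. Both semantics of [13] are rank-based.

Write $s\le s'$ if a multiset of shape $s'$ has a submultiset of shape $s$. By Higman's lemma [12], this is a well-quasi-order. Thus every set of shapes has finitely many minimal elements, and there is no infinite strictly decreasing sequence of downward closed sets of shapes.

Jantke and Lange raise the question of when a semantics is a closure operator. Inheritance makes the additive semantics one.

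**Lemma 2.** If $\sigma$ satisfies (I) and (H), then $B\mapsto L_+(B,\sigma)$ is a closure operator.

**Proof.** The map is monotone. By (I), the set $C=L_+(B,\sigma)$ contains $B$. Let $w\notin C$. If some $u\in C\setminus B$ had $\sigma(u,w)>0$, then (H) would give $\sigma(B,w)\ge\sigma(B,u)\ge1$, which is false. Hence $\sigma(C,w)=\sigma(B,w)<1$. So $L_+(C,\sigma)=C$. □

The next lemma extends the observation on singletons in [13, Theorem 5].

**Lemma 3.** Let $\sigma$ represent $\mathcal L$ under $F$. If $\mathcal L$ contains all nonempty subsets of a finite set $D$, then $L_F(D,\sigma)=D$.

**Proof.** The empty case base describes the empty set. By induction, every proper subset of $D$ describes itself. Only $D$ is left to describe $D$. □

### 3.2. Representability results

We begin with two obstacles.

*No rank-based semantics can represent all bounded unions of pattern languages.*

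**Theorem 2.** For every rank-based $F$ there is a $k$ such that no measure represents $\mathcal P_k$ under $F$.

**Proof.** Let $k\ge1$ bound the sizes of the finitely many minimal shapes accepted by $F$. Suppose $\sigma$ represents $\mathcal P_k$. Take a case base $B$ for $A^+=L(x)$ and a word $w\notin B$. The multiset of $w$ is accepted, so it has an accepted submultiset with at most $k$ elements. Hence $w\in L_F(D,\sigma)$ for some $D\subseteq B$ with $|D|\le k$. All nonempty subsets of $D$ belong to $\mathcal P_k$. Lemma 3 gives $w\in D$, a contradiction. □

*Under the additive semantics, symmetric measures fail already for proper patterns.*

**Theorem 3.** No symmetric measure represents the proper pattern languages under the additive semantics.

**Proof.** Suppose $\sigma$ does. Among all case bases representing one of the languages $L(x_1\cdots x_n)$, choose $B$ of least cardinality. Let $m$ exceed the length of every word in $B$, and let $B'$ represent $L(x_1\cdots x_m)$. Then $B$ accepts every word of $B'$, whereas $B'$ accepts no word of $B$. By symmetry,
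$$|B'|\le\sum_{v\in B'}\sigma(B,v)=\sum_{u\in B}\sigma(B',u)<|B|.$$
This contradicts the choice of $B$. □

Without symmetry, patterns admit an explicit solution. It illustrates the general construction.

*Three similarity values suffice for bounded unions of pattern languages, including patterns without variables.*

**Theorem 4.** For every $k\ge1$, there is a computable measure with values in $\{0,\frac1{k+1},1\}$ that is adequate for $\mathcal P_k$.

**Proof.** Two words *agree up to* $n$ if they are instances of the same patterns of length at most $n$. Given $w$, let $u_1$ be the first word of $A^+$. As long as $u_i\ne w$, let $u_{i+1}$ be the first word that agrees with $w$ up to $|u_i|$.

If $|u_{i+1}|\le|u_i|$, then $u_{i+1}$ is itself one of the patterns tested, which forces $u_{i+1}=w$. Moreover, no $u_i$ is longer than $w$. So the sequence reaches $w$. Call its terms before $w$ the *sketches* of $w$. Their lengths increase strictly. Put
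$$\sigma(u,w)=\begin{cases}1,&u=w,\\ 1/(k+1),&u\text{ is a sketch of }w,\\0,&\text{otherwise.}\end{cases}$$
This measure is computable and satisfies (I). The sketches of $u_i$ are $u_1,\dots,u_{i-1}$, which gives (H).

If $u_i\in L(q)$, then $|q|\le|u_i|$, so all later sketches behave like $w$ with respect to $q$. Hence a pattern language omitting $w$ contains at most one sketch of $w$. This gives (S).

The word $u_{i+1}$ is determined by $u_i$ and the outcomes of finitely many tests. By induction, the set $T_i$ of words occurring among the first $i$ terms of any such sequence is finite. Let $|p|=n$ and $w\in L(p)\setminus T_{n+k+1}$. Since $|u_n|\ge n$, the $k+1$ sketches $u_{n+1},\dots,u_{n+k+1}$ belong to $L(p)$. So $L(p)\cap T_{n+k+1}$ accepts all of $L(p)$. Taking unions gives (G). □

This proof uses that each word lies in only finitely many pattern languages. That fails for grammars. In general, we have to spread weight over several cases so that every language omitting $w$ collects almost none of it.

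A finite set $R$ *$\varepsilon$-supports* $w$ in $\mathcal L$ if there is a probability vector $\mu$ on $R$ such that
$$\mu(L)\le\varepsilon\qquad\text{for all }L\in\mathcal L\text{ with }w\notin L.$$
Such a $\mu$ is a *witness*. The empty set supports nothing. The conditions on $\mu$ are finitely many linear inequalities, so for rational $\varepsilon$ a witness can be chosen rational.

The next lemma is a relative of Pták's lemma on convex means [17]. Its last step is the intersection argument of Bergelson [5].

**Lemma 4.** Let $Z$ be a set of words containing no sequence elastic for $\mathcal L$, and let $\varepsilon>0$. In every infinite sequence $w_0,w_1,\dots$ from $Z$, some $w_n$ is $\varepsilon$-supported by $\{w_0,\dots,w_{n-1}\}$.

**Proof.** Suppose not. For $n\ge1$, let $\mathcal D_n$ consist of the sets $\{i<n\mid w_i\in L\}$, where $L\in\mathcal L$ and $w_n\notin L$. Every probability vector on $\{0,\dots,n-1\}$ gives weight greater than $\varepsilon$ to some member of $\mathcal D_n$. By the minimax theorem, there is a distribution $\nu_n$ on $\mathcal D_n$ with
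$$\nu_n\{D\mid i\in D\}\ge\varepsilon\qquad\text{for all }i<n.$$

Regard the $\nu_n$ as measures on the compact space $2^{\mathbb N}$. Along some infinite set $I$ of indices, they converge weakly to a probability measure $\nu$. For finite $J$, the set $[J]=\{D\mid J\subseteq D\}$ is clopen. Therefore $\nu_n[J]\to\nu[J]$ along $I$. In particular, $\nu[\{i\}]\ge\varepsilon$ for all $i$.

It follows that $\bigcup_{i\in I,\,i\ge m}[\{i\}]$ has measure at least $\varepsilon$ for every $m$. Intersecting over $m$ shows that $D\cap I$ is infinite with probability at least $\varepsilon$. Those sets $[J]$ that have measure zero are countable in number, so their union is a null set. Hence there is a set $D^*$ such that $D^*\cap I$ is infinite and $\nu[J]>0$ for every finite $J\subseteq D^*$.

For each such $J$, we have $\nu_n[J]>0$ for all large $n\in I$. We can thus choose $n_0<n_1<\cdots$ in $D^*\cap I$ with
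$$\nu_{n_t}[\{n_0,\dots,n_{t-1}\}]>0\qquad\text{for all }t\ge1.$$
So some member of $\mathcal L$ contains $w_{n_0},\dots,w_{n_{t-1}}$ and omits $w_{n_t}$. This is an elastic sequence inside $Z$, a contradiction. □

*Every family of finite inner elasticity has an adequate measure. Up to scaling, one measure serves a whole increasing sequence of such families.*

**Theorem 5.** Let $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ be nonempty families, each of finite inner elasticity. There is a measure $\sigma$ such that $\sigma^{(k)}$ is adequate for $\mathcal L_k$, for every $k$. If the families are indexed and have decidable entailment, both uniformly in $k$, then $\sigma$ is computable.

For a single family, take the constant sequence and $k=1$.

**Proof.** Choose $Z_j\in\mathcal L_j$, for $j=1,2,\dots$, so that every member of $\bigcup_k\mathcal L_k$ is chosen infinitely often. Put $\varepsilon_j=2^{-j-1}$. Fix an effective enumeration of all finitely supported rational probability vectors on $A^+$.

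We sort the words into a tree. A *node of level* $j$ is a sequence of $j-1$ vectors, and the root is the empty sequence. Each node $N$ keeps a list $R(N)$ of *residents*, which is initially empty.

The words are processed in their order. The $n$th word $w$ starts at the root. For $j=1,\dots,n$, being at a node $N$ of level $j$, it proceeds as follows.

- **(A1)** If $w\notin Z_j$, put $\mu_j^w=0$ and move to $(N,\mu_j^w)$.
- **(A2)** If $w\in Z_j$ and the current list $R(N)$ $\varepsilon_j$-supports $w$ in $\mathcal L_j$, let $\mu_j^w$ be the first witness in the fixed enumeration. Move to $(N,\mu_j^w)$.
- **(A3)** Otherwise, append $w$ to $R(N)$ and stop processing $w$.

All vectors $\mu_j^w$ not defined by this procedure are 0. Put $\sigma(w,w)=1$ and
$$\sigma(u,w)=\sum_j\mu_j^w(u)\qquad(u\ne w).$$
A word resides at no more than one node, so at most one summand is nonzero. Hence $\sigma$ is a similarity measure, and every $\sigma^{(k)}$ satisfies (I).

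**Claim 1.** *For each $j$, the set $T_j$ of words that do not reach level $j+1$ is finite.*

The residents of a node $N$ of level $j$ belong to $Z_j$, and none is $\varepsilon_j$-supported by its predecessors in the list. Since $Z_j\in\mathcal L_j$, Lemma 4 shows that $R(N)$ stays finite.

The witness chosen in (A2) is determined by the current list $R$ and the set system
$$\{L\cap R\mid L\in\mathcal L_j,\ w\notin L\}.$$
At a given node there are only finitely many possibilities for these data. So only finitely many children of $N$ are ever visited. By induction, only finitely many nodes of each level are visited. Every word of $T_j$ is a resident of level at most $j$ or one of the first $j-1$ words. This proves the claim.

**Claim 2.** *Every $\sigma^{(k)}$ satisfies (H).*

Let $u\ne w$ and $\sigma(u,w)>0$. Then $u$ resides at a node on the path of $w$, say at level $j$. A node records the vectors chosen on the way to it. Hence $\mu_i^u=\mu_i^w$ for $i<j$, while $\mu_i^u=0$ for $i\ge j$. This gives $\sigma(v,u)\le\sigma(v,w)$ for $v\notin\{u,w\}$, and the inequality survives division by $k$. For $v=w$, the required inequality follows from (I).

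**Claim 3.** *$\sigma^{(k)}$ satisfies (S) for $\mathcal L_k$.*

Let $L\in\mathcal L_k$ and $w\notin L$. For $j\ge k$ we have $L\in\mathcal L_j$, so $\mu_j^w(L)\le\varepsilon_j$. Therefore
$$\sigma(L,w)\le(k-1)+\sum_{j\ge k}\varepsilon_j<k.$$

**Claim 4.** *$\sigma^{(k)}$ satisfies (G) for $\mathcal L_k$.*

Let $L\in\mathcal L_k$. Choose levels $j_1<\dots<j_k$ at which $Z_j=L$, and put $T=L\cap T_{j_k}$. This set is finite by Claim 1, and it accepts its own words by (I).

A word $w\in L\setminus T$ passes each of the chosen levels by (A2). Each time it receives a probability vector on residents of that level, and all these residents belong to $T$. Hence $\sigma(T,w)\ge k$, that is, $\sigma^{(k)}(T,w)\ge1$.

It remains to consider computability. Under the additional assumptions, the $Z_j$ can be chosen uniformly decidable. A probability vector $\mu$ on $R$ is a witness in (A2) exactly if $\mu(D)\le\varepsilon_j$ for every nonempty $D\subseteq R$ that does not entail $w$ in $\mathcal L_j$. This is a finite system of rational linear inequalities that can be written down effectively, and its solvability is decidable. Each word is thus processed in finitely many effective steps, after which all values $\sigma(\cdot,w)$ are known. □

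## 4. Case-based learning

### 4.1. Learning scenario

Our main learner has no choices to make.

**Definition 5.** The *error-driven learner* $E_\sigma$ starts with the empty case base. On reading a word $s$ with current case base $B$, it adds $s$ to $B$ exactly if $\sigma(B,s)<1$. Its hypothesis is the case base, interpreted under the additive semantics.

For comparison, we also consider the free selection allowed in [13].

**Definition 6.** $\mathcal L\in F\text{-}\mathit{CBL.TXT}$ if there are a computable measure $\sigma$ and a computable learner with the following behaviour. The learner starts with the empty case base. In each step it decides, knowing all previous data, whether to add the current word. On every text for every $L\in\mathcal L$, its case bases converge to some $B$ with $L_F(B,\sigma)=L$.

### 4.2. Learnability results

*With an adequate measure, storing errors is enough, and all consistent selections of cases describe the same language.*

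**Theorem 6.** Let $\sigma$ be adequate for $\mathcal L$. Let $s_0,s_1,\dots$ be a text for $L\in\mathcal L$, and put $S_t=\{s_0,\dots,s_t\}$.

1. If $B\subseteq S_t\subseteq L_+(B,\sigma)$, then $L_+(B,\sigma)=L_+(S_t,\sigma)\subseteq L$.
2. The case bases of $E_\sigma$ satisfy the assumption of (1) and converge to a case base for $L$.

**Proof.** The equality in (1) follows from Lemma 2, and the inclusion follows from (S).

Every word read by $E_\sigma$ is already accepted or is stored. By (I) and monotonicity, it is accepted from then on. So (1) applies. Once $S_t$ contains the finite set given by (G), the hypothesis describes $L$. After that, nothing more is stored. □

Thus $E_\sigma$ is consistent and never overgeneralizes. The conjectured languages increase, and they do not depend on the order of the data. Theorems 4 and 5 and Lemma 1 now give the following.

**Corollary.**

1. There is a computable measure $\sigma$ with values $0,\frac12,1$ such that $E_\sigma$ identifies all pattern languages.
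2. Every indexed family of finite elasticity with decidable entailment is identified by $E_\sigma$ for some computable $\sigma$.
3. There is one computable measure $\sigma$ such that $E_{\sigma^{(k)}}$ identifies $\mathcal{CS}_k$ for every $k$.

For $U\subseteq A^+$, let $\mathcal L|U$ be the family of nonempty sets $L\cap U$ with $L\in\mathcal L$. This is the learning problem that remains when only words of $U$ occur.

*If a family is learnable whichever words occur, then it is learnable by adding up similarities whichever words occur.*

**Theorem 7.** For a countable family $\mathcal L$, the following are equivalent. Neither learners nor measures are required to be computable here.

1. For every $U$, some learner identifies $\mathcal L|U$.
2. $\mathcal L$ has finite inner elasticity.
3. For every $U$, some measure is adequate for $\mathcal L|U$.
4. For every $U$, there is a measure $\sigma$ such that $E_\sigma$ identifies $\mathcal L|U$.

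**Proof.** (1)⇒(2). Suppose an elastic sequence lies inside $L\in\mathcal L$, and let $U$ be its range. Then $U\in\mathcal L|U$. Every finite subset of $U$ lies in a member of $\mathcal L|U$ that is properly contained in $U$. This contradicts Theorem 1(1).

(2)⇒(3). A sequence inside $L\cap U$ that is elastic for $\mathcal L|U$ is also elastic for $\mathcal L$. So $\mathcal L|U$ has finite inner elasticity, and Theorem 5 applies. If $\mathcal L|U$ is empty, the equality predicate is adequate.

(3)⇒(4) is Theorem 6, and (4)⇒(1) is immediate. □

*Mere identifiability is not enough, the measure must be allowed to depend on $U$, and its computability needs an extra assumption.*

**Theorem 8.**

1. Some indexed family in $\mathit{LIM.TXT}$ is represented by no measure under the additive semantics.
2. For some family of finite elasticity, no single $E_\sigma$ identifies all restrictions.
3. Some indexed family of finite elasticity is not identified by $E_\sigma$ for any computable $\sigma$.

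**Proof.** (1) Fix four words $m_1,\dots,m_4$, and let $W$ consist of all other words. Take the languages $W\cup\{m_1,m_2\}$ and $W\cup\{m_3,m_4\}$, together with all finite languages containing neither of these two pairs. This family is identified by conjecturing the data until one of the pairs appears.

Suppose $\sigma$ represents it. Let $B_1,B_2$ be case bases for the two infinite languages, and choose $w\in W\setminus(B_1\cup B_2)$. Put
$$D_1=(B_1\cap W)\cup\{m_1,m_3\},\qquad D_2=(B_2\cap W)\cup\{m_2,m_4\}.$$
Then $\sigma(D_1,w)+\sigma(D_2,w)\ge\sigma(B_1,w)+\sigma(B_2,w)\ge2$. So $D_1$ or $D_2$ accepts $w$, contrary to Lemma 3.

(2) Take $A^+$ and all finite languages $D$ whose words have length at least $|D|$. A member other than $A^+$ that contains $w_0$ has at most $|w_0|$ elements. So the family has finite elasticity. Suppose $E_\sigma$ identifies it.

Given an infinite set $Y$ and a number $m$, choose a set $D$ of $m$ words from $Y$, each of length at least $m$. By Lemma 3, $\sigma(D,w)<1$ for all $w\notin D$. Hence some $u\in D$ has $\sigma(u,w)<1/m$ for all $w$ in an infinite subset of $Y\setminus D$. Iterating with $m=2,4,8,\dots$ yields distinct words $w_0,w_1,\dots$ with $\sigma(w_i,w_j)<2^{-i-1}$ for $i<j$. Their range $U$ belongs to the restriction to $U$. On this text, $E_\sigma$ stores every word and does not converge.

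(3) Split $A^+$ effectively into infinite sets $C_0,C_1,\dots$. Run the error-driven learner with the $e$th partial computable measure on the increasing text for $C_e$. Search for a moment at which it accepts a word $w\in C_e$ not yet presented. Let $L_{e,s}=C_e\setminus\{w\}$ for the first $w$ found, if the search succeeds within $s$ steps. Otherwise let $L_{e,s}=C_e$.

This family is indexed. Each word lies in at most two distinct members, so it has finite elasticity. If the $e$th measure is total and its learner identifies $C_e$, the search succeeds. The data read up to that moment begin a text for $C_e\setminus\{w\}$, on which $w$ is never withdrawn. □

We finally turn to free selection. Jantke and Lange asked whether there is a naturally ordered lattice of semantics. We answer this for rank-based semantics and texts for infinite languages.

The *alternation* $a(F)$ is the supremum of all $n$ for which there is a chain of multisets
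$$\emptyset=M_0\subset M_1\subset\dots\subset M_n\qquad\text{with }F(M_r)=r\bmod2.$$
Counting alternations along chains is a classical device, used by Markov [14] for Boolean functions. The standard semantics has alternation 1, and the competing semantics has alternation $\infty$.

Let $\mathit{REV}_n$ be $\mathit{LIM.TXT}$ with the following restriction. On every text for a member of the family, each word changes between rejected and accepted at most $n$ times, all words being rejected initially. Put $\mathit{REV}_\infty=\mathit{LIM.TXT}$.

**Lemma 5.** If $F$ is rank-based and $a(F)=\infty$, there is a computable infinite chain $\emptyset=M_0\subset M_1\subset\cdots$ with $F(M_r)=r\bmod 2$.

**Proof.** Among the downward closed sets of shapes containing chains with arbitrarily many alternations, choose a minimal one, $\mathcal S$. It is decidable, because its complement has finitely many minimal elements.

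Let $s\in\mathcal S$. The set $\{s'\in\mathcal S\mid s\not\le s'\}$ is downward closed and smaller than $\mathcal S$, so its chains have boundedly many alternations. An increasing chain that leaves this set never returns. Hence $F$ takes both values on the shapes in $\mathcal S$ above $s$.

If $s\le s'$, every multiset of shape $s$ extends to one of shape $s'$, since the rationals in $(0,1)$ are densely ordered without endpoints. So every multiset with shape in $\mathcal S$ has an extension with shape in $\mathcal S$ and the opposite value of $F$. Such an extension can be found by search. □

*Under free selection and for infinite languages, one number determines the power of a rank-based semantics.*

**Theorem 9.** Within the indexed families of infinite languages:

1. $F\text{-}\mathit{CBL.TXT}=\mathit{REV}_{a(F)}$ for every rank-based $F$.
2. $\mathit{REV}_1\subsetneq\mathit{REV}_2\subsetneq\dots\subsetneq\mathit{REV}_\infty$, and each of these classes occurs in (1).

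**Proof.** (1) Put $a=a(F)$. As a case base grows, so does the multiset of each word. Hence no word changes more than $a$ times, which proves one inclusion.

For the other, we extend the coding method of [13, Theorems 9 and 10]. If $a=0$, no language is learnt in either sense, so let $a\ge1$. Fix a computable alternating chain $(M_r)$ of length $a$, using Lemma 5 if $a=\infty$. Let a learner $Q$ with hypothesis space $(H_h)$ witness $\mathcal L\in\mathit{REV}_a$.

A *message* is a pair $(\pi,i)$, where $\pi$ is a nonempty finite sequence of hypotheses and $i\ge1$. Run through all pairs of a member of $\mathcal L$ and a message, each infinitely often. Give the message to the first word of that language beyond all words treated so far, and give skipped words a default message. This assignment is computable. Every message is carried by infinitely many words of every member of $\mathcal L$.

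For $\pi=(h_1,\dots,h_t)$, let $r(\pi,w)$ be the number of changes of the membership of $w$ along $\emptyset,H_{h_1},\dots,H_{h_t}$, truncated at $a$. Let $\pi^-$ be $\pi$ without its last entry. If $u$ carries $(\pi,i)$, define $\sigma(u,w)$ as the $i$th smallest element, counted with multiplicity, of
$$M_{r(\pi,w)}\setminus M_{r(\pi^-,w)},$$
and as 0 if there is no such element. This measure is computable.

The case-based learner simulates $Q$ and records its hypotheses $h_1,h_2,\dots$, omitting immediate repetitions. Round $t$ begins when the earlier rounds are complete and $\pi=(h_1,\dots,h_t)$ is known. For $i=1,\dots,|M_{\min(t,a)}|$ in turn, the learner waits for a word carrying $(\pi,i)$ and stores it. Every such wait ends.

By induction, the multiset of $w$ after round $t$ is $M_{r(\pi,w)}$. The truncation has no effect on texts for members of $\mathcal L$. So the case base then describes $H_{h_t}$. Since $Q$ converges, there is a last round, and it produces a correct case base.

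(2) The semantics that accepts $M$ exactly if $\min(|M|,n)$ is odd has alternation $n$. The competing semantics has alternation $\infty$.

For strictness, split $A^+$ effectively into an infinite set $P$, words $v_0,v_1,\dots$, and markers $m_\tau$ indexed by the nonempty finite sequences of numbers. For $\tau=(k_1,\dots,k_i)$ with $i\le n$, let $K_\tau$ consist of

- the set $P$,
- the markers of all nonempty prefixes of $\tau$,
- all $v_j$ if $i$ is odd, and the $v_j$ with $j<k_i$ if $i$ is even.

Conjecturing $\emptyset$ until a marker appears, and then $K_\tau$ for the longest $\tau$ seen, puts this family into $\mathit{REV}_n$.

Now take any learner for it. Present a text for $K_{(0)}$ until the hypothesis is correct. Extend the sequence by a number so large that the next language contains all data shown. Continue with a text for that language until the hypothesis is correct again. Repeat this until the sequence has length $n$, and complete the last text. Every $v_j$ with $j$ sufficiently large has changed at least $n$ times. So the family is not in $\mathit{REV}_{n-1}$. □

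The first two levels are familiar. By definition, $\mathit{REV}_1$ is strong-monotonic learning, called monotonic in [13]. The class $\mathit{REV}_2$ is monotonic learning in Wiehagen's sense [20], where no word of the target language is ever withdrawn. Indeed, a withdrawn target word would have to change three times. Conversely, a learner monotonic in this sense may exclude each withdrawn word forever without affecting its convergence or correctness.

## 5. Conclusions

The obstacles found in [13] for positive data are caused by the semantics. If similarities are added up, storing misclassified examples suffices for every countable family of finite inner elasticity. By Theorem 7, these are exactly the countable families whose learnability survives every restriction of the set of words. Under free selection, the advantage of the competing semantics on infinite languages is precisely its unbounded ability to revise.

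Several questions remain.

- Which individual families are identified by some $E_\sigma$? Theorem 7 characterizes only those for which this holds under all restrictions.
- How small can the case bases be made? The proof of Theorem 5 gives no useful bound.
- Can a semantics depending on numerical values achieve Theorem 7 with symmetric measures?
- How does the chain of Theorem 9 change when finite languages are admitted?
- Is there a similar normal form for other notions of robust learning, such as those studied for recursive functions in [6]?
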